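# Perturbative quantum field theory on polylogarithmically many neurons

Claude

*Autonomous unpublished manuscript*

**Abstract.** When four dimensional $\phi^4$ theory is put on a single layer of $N$ cosine neurons, the finite width errors fall as $1/N$ and grow as powers of the UV cutoff $\Lambda$. We show that a second hidden layer changes this scaling. For each fixed $n$ we construct a Euclidean invariant ensemble of real networks with two hidden cosine layers and $O(\log^{d+3}(\Lambda/m\epsilon))$ neurons. Its correlators of up to $n$ points match those of the regulated free field of mass $m$ uniformly, to accuracy $\epsilon$ in units set by the field variance. The weights are correlated, and polylogarithmic in natural units. With the unmodified local action in a volume polynomial in $\Lambda$, $(\log\Lambda)^{d+3+o(1)}$ neurons reproduce every fixed order of renormalized perturbation theory, with an error smaller than any power of $1/\Lambda$.

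We also bound the uniform error of the free correlators from below. In $d=4$, accuracy $(m/\Lambda)^4$ through four points requires of order $(\Lambda/m)^4$ neurons for one cosine layer, and also for Gaussian output weights at any depth. One layer with any polynomially bounded activation requires $(\Lambda/m)^{3-o(1)}$. For a variant with a fixed output filter and $K$ random neurons of bounded sensitivity, the optimal error is $e^{-\Theta(K)}$ once $K$ exceeds a multiple of $\log(\Lambda/m)$.

## I. Introduction

A neural network with random parameters defines a random function, and therefore a Euclidean field theory. Neural network field theory (NNFT) uses this to replace the path integral by an integral over network parameters. A single layer of cosine neurons gives the free scalar field at infinite width [1], and reweighting the parameters by a Boltzmann factor adds local interactions [2]. Since a computation can only use finitely many neurons, two questions arise:

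1. Can the errors of a finite network be kept small as the cutoff is removed?
2. How fast must the network grow with the cutoff for this to happen?

Sen and Vaidya [3] studied these questions for the single layer network. In the free theory its errors sit at special kinematic points (SKPs), where momenta coincide up to sign. Loops carry the errors to generic momenta. After renormalization they are of order $(\Lambda\xi)^d/N$, where $\xi$ is the correlation length. For the original action, Ref. [3] expects that accuracy at order $\lambda^k$ also requires $N\gg(\Lambda\xi)^{(d-2)k}$. A modified interaction softens this behavior but leaves a sensitivity to the cutoff. That paper ends by asking whether another architecture can remove it.

Later work has clarified the single layer case. Zhang [4] optimized the distribution of frequencies. This reduces the cutoff enhancement but keeps the rate $1/N$, with a relative bias that grows exponentially with distance. Ferko and Mutchler [5] and Harvey [6] found obstructions to exact agreement at finite width. Exact lattice realizations use one amplitude per site [7], and the construction of $\phi^4_2$ in [8] takes the width to infinity. A two layer network can match the propagator of the harmonic oscillator on an interval [9], but perturbation theory also needs the higher correlators. Finally, a whole field can be stored in the digits of a few parameters [10, 11], so a neuron count is meaningful only if the size of the weights is controlled.

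In this paper we show that the number of neurons can be lowered from a power of the cutoff to a power of its logarithm. The mechanism is to pass the output of a small cosine network, without the usual normalization, through a second periodic function. Correlators then depend on the characteristic function of the first layer. That function is a product over neurons, so the errors are exponentially small in their number. The field stays real, the action is unchanged, and the SKPs need not be avoided.

We also show that the main features of the construction are forced, if the free correlators are to be uniformly accurate. One hidden layer is not enough, and the output weights cannot be Gaussian and independent of the hidden layers. With a cosine first layer and moderate weights, nearly logarithmic growth is unavoidable.

Several ingredients come from elsewhere. Small Fourier coefficients as a route to almost independence are familiar from derandomization [12]. Random fields have long been synthesized scale by scale from pseudorandom lattice coefficients [13, 14], and sums of Gaussians are a standard approximation to Green's functions [15]. Our lower bounds use the $U^2$ norm of Gowers [16]. They also use the fact that a single layer has its spectrum on finitely many lines, as in [17, 5], and a rank argument related to one in [7].

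Section II fixes the notation. Section III presents the mechanism, and Section IV turns it into a finite network. Section V treats the interacting theory, Section VI proves the lower bounds, and Section VII summarizes.

## II. Networks and the target field theory

The architecture of [1–4] is

$$\phi(x)=\sum_{i=1}^N a_i\cos(b_i\cdot x+c_i),\qquad x\in\mathbb R^d. \tag{1}$$

For this or any other ensemble of networks, $\langle\cdot\rangle$ is the average over parameters before interactions are added, and $G^{(k)}=\langle\phi(x_1)\cdots\phi(x_k)\rangle$. All networks in this paper are real.

Our target is the free field of mass $m=1/\xi$ with a Gaussian regulator,

$$C(x)=\int\frac{d^dp}{(2\pi)^d}\,\frac{e^{-(p^2+m^2)/\Lambda^2}}{p^2+m^2}\,e^{ip\cdot x}=\int_{\Lambda^{-2}}^\infty dt\,e^{-m^2t}\,h_t(x), \tag{2}$$

where $h_t(x)=(4\pi t)^{-d/2}e^{-|x|^2/4t}$. We assume $\Lambda\xi\ge2$ and write $C_0=C(0)$. Let $W^{(k)}$ be the correlators obtained from $C$ by Wick's theorem. The error of an ensemble through $n\ge2$ points is

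$$\delta_n=\max_{k\le n}\ \sup_{x_1,\dots,x_k\in\mathbb R^d}\ \frac{|G^{(k)}-W^{(k)}|}{C_0^{k/2}}. \tag{3}$$

The supremum includes coincident points and arbitrarily distant ones.

The letters $A$ and $\gamma$ denote large and small positive constants. They depend only on $d$ and $n$, and may change from line to line. Equation (2) gives $\gamma\Lambda^{d-2}\le C_0\le A\xi^2\Lambda^d$.

We will need two lattice sums. For $t,t'\ge t_0\ge\eta^2/4$,

$$
\begin{aligned}
\eta^d\sum_{\nu\in\mathbb Z^d}h_t(x-\eta\nu)&=1+O(e^{-t_0/\eta^2}),\\
\eta^d\sum_{\nu\in\mathbb Z^d}h_t(x-\eta\nu)\,h_{t'}(x'-\eta\nu)&=h_{t+t'}(x-x')\,\big[1+O(e^{-t_0/\eta^2})\big].
\end{aligned}\tag{4}
$$

By Poisson summation, the first sum equals $\sum_{k\in\mathbb Z^d} e^{-4\pi^2t|k|^2/\eta^2}e^{2\pi ik\cdot x/\eta}$. The same formula gives the second, because $h_t(x-y)h_{t'}(x'-y)=h_{t+t'}(x-x')h_s(y-\bar x)$. Here $s=tt'/(t+t')\ge t_0/2$, and $\bar x$ does not depend on $y$.

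## III. Free field theory with one more nonlinearity

### A. White noise from $K$ neurons

Draw $b_i\in[-\pi,\pi)^d$ and $c_i\in[-\pi,\pi)$ independently and uniformly, and set

$$\theta_\nu=\sum_{i=1}^K\cos(b_i\cdot\nu+c_i),\qquad \nu\in\mathbb Z^d. \tag{5}$$

There is no factor $1/\sqrt K$. Modulo $2\pi$, any fixed number of these values behave almost like independent uniform phases, wherever the sites are located.

**Lemma 1.** Let $s_\nu$ be integers with $0<\sum_\nu|s_\nu|\le S$. Then

$$\Big|\Big\langle e^{i\sum_\nu s_\nu\theta_\nu}\Big\rangle\Big|\le\exp\Big(-\frac{K}{25\log 2S}\Big). \tag{6}$$

*Proof.* Put $f(b)=\sum_\nu s_\nu e^{ib\cdot\nu}$. One neuron contributes $|f(b)|\cos(c+\arg f(b))$ to $\sum s_\nu\theta_\nu$. The average over $c$ gives a Bessel function, so the expectation in (6) equals $\langle J_0(|f(b)|)\rangle^K$.

We claim that $\langle\log|f|\rangle\ge0$, which is Mahler's inequality. By Jensen's formula, the average of $\log|f|$ over the last component of $b$ is at least the logarithm of the modulus of the leading coefficient. That coefficient is a nonzero integer Laurent polynomial in one fewer variable, so the claim follows by induction.

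Let $p$ be the probability that $|f|\ge1/2$. Since $|f|\le S$, we have $0\le p\log S-(1-p)\log2$, and hence $p\ge\log2/\log2S$. Now $|J_0(t)|\le J_0(1/2)<0.94$ for $t\ge1/2$. Therefore

$$|\langle J_0(|f|)\rangle|\le1-0.06\,p\le1-\frac1{25\log2S}.\qquad∎$$

The next lemma converts a uniform phase into a variable with Gaussian moments. It is proved in Appendix A.

**Lemma 2.** For every $n$ there is a real trigonometric polynomial $T(\theta)=\sum_{|s|\le D}T_se^{is\theta}$ whose first $n$ moments, for uniform $\theta$, are those of a standard Gaussian.

We fix this $T$. Its degree $D$ and the sum $\tau=\sum_s|T_s|$ depend only on $n$.

**Lemma 3.** Let $\psi_\nu$ be real functions with $\Sigma=\sup_x\sum_\nu|\psi_\nu(x)|<\infty$, and let $k\le n$. The $k$ point function of $\sum_\nu\psi_\nu(x)T(\theta_\nu)$ differs by at most $(\tau\Sigma)^ke^{-\gamma K}$ from that of the centered Gaussian field with covariance $\sum_\nu\psi_\nu(x)\psi_\nu(x')$. The same holds if $\nu$ runs over several lattices carrying independent copies of (5).

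*Proof.* Expand $T(\theta_{\nu_1})\cdots T(\theta_{\nu_k})$, with repeated sites allowed, into exponentials $e^{i\sum s_\nu\theta_\nu}$. The coefficients have absolute sum at most $\tau^k$, and every term has $\sum|s_\nu|\le nD$.

The terms with $s=0$ add up to the expectation for independent uniform phases. By Lemma 2, this is the corresponding moment of independent standard Gaussians. Every other exponential has expectation at most $e^{-\gamma K}$ in modulus, by Lemma 1. With several lattices the expectation factorizes, and at least one factor obeys this bound. Multiply by $\prod_j\psi_{\nu_j}(x_j)$ and sum over the sites. ∎

### B. Correlators of the filtered network

In [3] each neuron is multiplied by the square root of the propagator at its frequency. This is a fixed linear filter, and we now apply that filter after $T$. Its kernel is

$$\psi(x)=\int_{t_0}^\infty\frac{dt\;e^{-m^2t}}{\sqrt{\pi(t-t_0)}}\,h_t(x),\qquad t_0=\frac1{2\Lambda^2}, \tag{7}$$

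which satisfies $\psi*\psi=C$ and $\int\psi\le\xi$. We define the *filtered network* by

$$\phi(x)=\eta^{d/2}\sum_{\nu\in\mathbb Z^d}\psi(x-\eta\nu)\;T\Big(\sum_{i=1}^K\cos(b_i\cdot\nu+c_i)\Big),\qquad\eta=\frac1{\Lambda\sqrt K}. \tag{8}$$

**Theorem 1.** The filtered network satisfies

$$\delta_n\le A\,(\Lambda\xi)^n\,e^{-\gamma K}. \tag{9}$$

*Proof.* Apply Lemma 3 with $\psi_\nu(x)=\eta^{d/2}\psi(x-\eta\nu)$. The kernel (7) is a positive mixture of heat kernels, and $t_0/\eta^2=K/2$. The second line of (4) therefore gives

$$\sum_\nu\psi_\nu(x)\psi_\nu(x')=C(x-x')\,[1+O(e^{-K/2})].$$

The first line gives $\Sigma\le A\eta^{-d/2}\xi$, so $\Sigma^2/C_0\le AK^{d/2}(\Lambda\xi)^2$. Powers of $K$ are absorbed by decreasing $\gamma$. ∎

Thus $O(\log(\Lambda\xi/\epsilon))$ random neurons give $\delta_n\le\epsilon$. However, (8) is not a finite network, since the filter involves every lattice site. We remove the filter next.

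## IV. Free field theory on two hidden layers

We now consider ordinary feedforward networks,

$$\phi(x)=\sum_{j}a_j\cos\Big(\sum_{i}B_{ji}\cos(p_i\cdot x+\alpha_i)+\alpha'_j\Big), \tag{10}$$

and let $N$ be the total number of neurons in the two hidden layers.

**Theorem 2.** For every integer $\ell\ge\max(A,\log\Lambda\xi)$ there is an ensemble of networks (10), with a Euclidean invariant law for $\phi$, such that

$$N\le A\,\ell^{\,d+3},\qquad \delta_n\le A\,e^{-\gamma\ell}.$$

In every draw,

$$|p_i|\le A\sqrt\ell\,\Lambda,\qquad \sum_i|B_{ji}|\le A\ell,\qquad \sum_j|a_j|\le A\ell^{d+1}\sqrt{C_0}.$$

In particular, for $0<\epsilon<1$, at most $A\log^{d+3}(\Lambda\xi/\epsilon)$ neurons give $\delta_n\le\epsilon$.

The weights will be functions of independent uniform variables, so they are correlated with one another. The idea of the proof is that at each length scale only a few lattice sites matter at a given $x$. One group of neurons can then serve a whole periodic family of sites, provided the first layer can tell which member of the family is nearby.

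*Proof.* **Separation of scales.** Appendix B gives at most $A\ell^2$ nodes $t_j\ge\Lambda^{-2}$ and weights $w_j>0$ with $\sum_jw_j\le C_0$, such that

$$\sup_x\Big|C(x)-\sum_jw_je^{-|x|^2/4t_j}\Big|\le AC_0e^{-\ell}. \tag{11}$$

It is therefore enough to build one block with covariance close to $e^{-|x-x'|^2/2}$. Take $K=\ell$ and $\eta=\ell^{-1/2}$, and define

$$X(x)=\mathcal Z\sum_{\nu\in\mathbb Z^d}e^{-|x-\eta\nu|^2}\,T(\theta_\nu),\qquad\mathcal Z=\Big(\frac2{\pi\ell}\Big)^{d/4}. \tag{12}$$

By (4) with $t=t'=1/4$, the covariance in Lemma 3 is $e^{-|x-x'|^2/2}+O(e^{-\ell/4})$, and $\Sigma\le A\ell^{d/4}$. We will approximate $X$ by a finite network, uniformly in $x$ and in the draw.

**Two trigonometric polynomials.** The Taylor coefficients of $\arcsin s$ are nonnegative and sum to $\pi/2$. For $|\beta|\le1/2$, those of $e^{-i\beta\arcsin s}$ therefore have absolute sum at most $e^{\pi/4}$. Truncate both series at degree $\ell$ and substitute $s=\sin u$. This gives trigonometric polynomials $q(u)$ and $E_\beta(u)$ of degree at most $\ell$. Their Fourier coefficients have absolute sum at most $3$, and

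$$|q(u)-u|\le3\cdot2^{-\ell/2},\qquad|E_\beta(u)-e^{-i\beta u}|\le3\cdot2^{-\ell/2}\qquad(|u|\le\pi/4). \tag{13}$$

**The first layer.** Write each site as $\nu=r+\ell z$ with $r\in\{0,\dots,\ell-1\}^d$ and $z\in\mathbb Z^d$. The points $\eta\nu$ with a given $r$ form a lattice of spacing $P=\sqrt\ell$. Their Gaussians in (12) add up to $\Psi(x-\eta r)$, where

$$\Psi(x)=\sum_ze^{-|x-Pz|^2}=\Big(\frac\pi\ell\Big)^{d/2}\sum_{k\in\mathbb Z^d}e^{-\pi^2|k|^2/\ell}\,e^{2\pi ik\cdot x/P}. \tag{14}$$

Let $\Psi_\ell$ be the part of this Fourier series with $|k|_\infty\le\ell$. Then $|\Psi-\Psi_\ell|\le Ae^{-\ell}$, and $|\Psi_\ell|\le\Psi(0)\le3/2$ for $\ell\ge A$. By (13),

$$|2q(\Psi_\ell/2)-\Psi|\le A\,2^{-\ell/2}\quad\text{everywhere}. \tag{15}$$

Next choose $\beta_i\in[-\frac12,\frac12)^d$ with $2\pi\beta_i\equiv\ell b_i$ modulo $2\pi$. With $u=2\pi(x-\eta r)/P$, set

$$\Theta_r(x)=\mathrm{Re}\sum_{i=1}^{\ell}e^{i(b_i\cdot r+c_i)}\,e^{i\beta_i\cdot u}\prod_{\mu=1}^dE_{\beta_{i\mu}}(u_\mu). \tag{16}$$

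Suppose that $|x-\eta\nu|_\infty\le P/8$ for some $\nu=r+\ell z$. Then $u=2\pi z+v$ with $|v|_\infty\le\pi/4$. By periodicity and (13), the product in (16) is $e^{-i\beta_i\cdot v}+O(2^{-\ell/2})$. Since $e^{i\beta_i\cdot(u-v)}=e^{i\ell b_i\cdot z}$, we obtain

$$|\Theta_r(x)-\theta_\nu|\le A\ell\,2^{-\ell/2}. \tag{17}$$

So $\Theta_r$ is nearly constant around each site of its family, and there it takes the value belonging to that site.

Put $\beta_0=0$. All the functions $\Theta_r(x)$ and $\Psi_\ell(x-\eta r)$ are linear combinations of the cosines and sines of $2\pi(\beta_i+k)\cdot x/P$, with $0\le i\le\ell$ and $|k|_\infty\le\ell$. These $2(\ell+1)(2\ell+1)^d$ neurons form the first layer of the block.

**The second layer.** Define

$$\tilde X(x)=2\mathcal Z\sum_r q\big(\tfrac12\Psi_\ell(x-\eta r)\big)\,T\big(\Theta_r(x)\big). \tag{18}$$

Expand $q$ and $T$ in Fourier modes. Each summand becomes a combination of neurons

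$$\cos\big(\tfrac j2\Psi_\ell(x-\eta r)+s\,\Theta_r(x)+\text{const}\big),\qquad|j|\le\ell,\quad|s|\le D.$$

Hence $\tilde X$ has the form (10), with at most $A\ell^{d+1}$ neurons. By the coefficient bounds above, the weights entering a second layer neuron have absolute sum at most $A\ell$. The output weights have absolute sum at most $A\ell^d$.

To compare $\tilde X$ with $X$, first replace $2q(\Psi_\ell/2)$ by $\Psi$ using (15). For each $r$, the remaining difference is $\mathcal Z$ times

$$\sum_{\nu\in r+\ell\mathbb Z^d}e^{-|x-\eta\nu|^2}\big[T(\Theta_r(x))-T(\theta_\nu)\big].$$

At most one of these sites has $|x-\eta\nu|_\infty\le P/8$, and (17) controls its term. Every other site has $|x-\eta\nu|^2\ge\ell/64$. Together they contribute at most

$$2\tau\, e^{-\ell/128}\sum_{\nu\in r+\ell\mathbb Z^d}e^{-|x-\eta\nu|^2/2}\le Ae^{-\ell/128}.$$

Summing over the $\ell^d$ values of $r$ gives $\sup_x|\tilde X-X|\le Ae^{-\gamma\ell}$ in every draw.

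**The full network.** Take independent blocks and set

$$\phi(x)=\sum_j\sqrt{w_j}\;\tilde X_j\big(x/\sqrt{2t_j}+y_j\big), \tag{19}$$

with shifts $y_j$ that are fixed for now. By Cauchy–Schwarz, $\sum_j\sqrt{w_j}\le A\ell\sqrt{C_0}$. The stated bounds on $N$ and on the weights follow.

Replacing every $\tilde X_j$ by $X_j$ changes $\phi$ by at most $A\sqrt{C_0}\,e^{-\gamma\ell}$. The resulting field has the form in Lemma 3, with $\Sigma\le A\ell^{1+d/4}\sqrt{C_0}$, and it is bounded by $\tau\Sigma$. By (11), the Gaussian covariance in that lemma is within $AC_0e^{-\gamma\ell}$ of $C$. Hence $\delta_n\le Ae^{-\gamma\ell}$, uniformly in the shifts.

Finally, translating the argument of a block by an element of $P\mathbb Z^d$ only shifts the uniform phases $c_i$ in (16). Independent uniform $y_j\in[0,P)^d$ therefore make $\phi$ stationary. A uniformly random orthogonal transformation of $x$ then makes its law Euclidean invariant. Neither average spoils the bound on $\delta_n$, since the target is invariant. ∎

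## V. Interacting theory and perturbative renormalization

We set $m=1$ and add the interaction in a region $\mathcal R$ of volume $V\ge1$, using the original prescription of [2]. Including counterterms,

$$S_{\rm int}=\sum_{j\ge1}\lambda^j\int_{\mathcal R}d^dx\,\big(\mu_j\phi^2+\lambda_j\phi^4\big),\qquad Z=1+\sum_{j\ge1}Z_j\lambda^j. \tag{20}$$

We assume only that $\mu_j$, $\lambda_j$ and $Z_j$ are bounded by a power of $\Lambda$, which may depend on $j$. This covers the usual renormalization in $d\le4$. The network uses the same counterterms as the field theory.

Let $\mathcal G_{n_e,k}$ be the coefficient of $\lambda^k$ in

$$Z^{-n_e/2}\,\frac{\langle\phi(x_1)\cdots\phi(x_{n_e})\,e^{-S_{\rm int}}\rangle}{\langle e^{-S_{\rm int}}\rangle}, \tag{21}$$

or in its connected part. Let $\Delta_{n_e,k}$ be the supremum, over the external points, of the absolute difference between its network value and its value in the regulated field theory.

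**Theorem 3.**

(i) Fix $n_e$ and $k$. For $0<\epsilon<1$, a network of Theorem 2 with $N=O(\log^{d+3}(\Lambda V/\epsilon))$ gives $\Delta_{n_e,k}\le\epsilon$.

(ii) Let $V$ be bounded by a power of $\Lambda$, and let $\omega(\Lambda)\to\infty$ arbitrarily slowly. For large $\Lambda$ there is one family of networks (10), with $N\le\omega(\Lambda)\log^{d+3}\Lambda$, such that

$$\Lambda^{s}\,\Delta_{n_e,k}\to0\quad\text{as }\Lambda\to\infty,\qquad\text{for all fixed }n_e,\ k,\ s.$$

*Proof.* Expand (21), including its denominator. Then $\mathcal G_{n_e,k}$ is a sum of terms whose number depends only on $n_e$ and $k$. Each term is a product of coefficients from (20), times an integral over at most $k$ vertices. The integrand is a product of free correlators with at most $n=n_e+4k$ fields in total.

We have $|W^{(j)}|\le AC_0^{j/2}$ for $j\le n$, and $C_0\le A\Lambda^d$. Replace the network correlators by the Gaussian ones, one factor at a time. For $\delta_n\le1$ this gives

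$$\Delta_{n_e,k}\le V^k\Lambda^{Q}\,\delta_{n}, \tag{22}$$

with an exponent $Q$ independent of $\Lambda$, $V$ and the network. Theorem 2 now gives (i).

For (ii), apply Theorem 2 with $n=n(\Lambda)$ and $\epsilon=\Lambda^{-n}$. The size is at most $A_n(n+1)^{d+3}\log^{d+3}\Lambda$, where we display the dependence of the constant on $n$. Let $n(\Lambda)\to\infty$ so slowly that $A_n(n+1)^{d+3}\le\omega(\Lambda)$. For fixed $n_e$ and $k$, eventually $n(\Lambda)\ge n_e+4k$. Then (22) is at most $V^k\Lambda^{Q-n(\Lambda)}$. ∎

The same proof applies to the filtered network, with $K=O(\log(\Lambda V/\epsilon))$ in (i). We note three consequences.

1. **Sources of error.** Ref. [3] separates combinatorial mismatches, uncanceled disconnected diagrams and non-Gaussian contractions. Equation (22) bounds the entire finite width error at once. Powers of the cutoff and the volume still multiply it, but overcoming them now costs only logarithms.

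2. **Kinematics.** Smearing the external points with wave packets multiplies the bound by their $L^1$ norms. Their central momenta play no role, so the SKPs are included. Also, $C$ decays only exponentially. A small relative bias in the free correlators at distance $R$ therefore costs a number of neurons polynomial in $R$, in contrast with the exponential growth found in [4].

3. **Sampling.** The network output is real and bounded. With (20) truncated at any order, the reweighted ensemble is a probability measure. The variance of a polynomial observable of degree at most $n/2$ involves only correlators of order at most $n$. It therefore matches the Gaussian variance with the same kind of accuracy.

## VI. Limits on further improvement

### A. The four point correlator at special kinematics

Most of our lower bounds come from one SKP. Fix a nonnegative Schwartz function $\chi_1$ with $\int\chi_1^2=1$ and with Fourier transform supported in the unit ball. Put $\chi(x)=\chi_1(x/L)$ and

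$$I=\Big\langle\int\frac{d^dp}{(2\pi)^d}\,\big|\widehat{\chi\phi}(p)\big|^4\Big\rangle,\qquad \mathcal M=\frac{L^dC_0^2}{\int C^2}. \tag{23}$$

Thus $I$ is the four point correlator at momenta $(p,p,-p,-p)$, measured in a window of size $L$ and integrated over $p$. The number $\mathcal M$ is an effective count of the modes in that window. In $d=4$ we have $\int C^2\le A\log\Lambda\xi$, so $\mathcal M\ge\gamma(\Lambda L)^4/\log\Lambda\xi$.

**Lemma 4.** Let $\delta_4\le1/4$. Suppose there is a random polynomially bounded function $\phi'$ with $\langle|\phi(x)-\phi'(x)|^2\rangle\le C_0/4$ for all $x$. Suppose also that in each draw, the Fourier transform of $\phi'$ is supported in a union of $\mathcal N$ balls of radius $1/L$. Then

$$\delta_4\ge\frac\gamma{\mathcal N}-\frac A{\mathcal M}. \tag{24}$$

In particular, if $\phi'$ is a sum of at most $\mathcal N$ plane waves, then $\delta_4\ge\gamma/\mathcal N$.

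*Proof.* In each draw, $\widehat{\chi\phi'}$ vanishes outside a set of volume at most $A\mathcal NL^{-d}$. Use Plancherel's theorem, with Cauchy–Schwarz on that set:

$$\|\chi\phi\|_2^2\le\|\chi(\phi-\phi')\|_2^2+\Big(A\mathcal NL^{-d}\int\frac{d^dp}{(2\pi)^d}|\widehat{\chi\phi}|^4\Big)^{1/2}.$$

The left side has expectation at least $\frac34C_0L^d$. The first term on the right has expectation at most $\frac14C_0L^d$. By Jensen's inequality, $I\ge\gamma C_0^2L^{3d}/\mathcal N$.

In position space, $I$ is an integral over parallelograms,

$$I=\int dx\,du\,dv\;\chi(x)\chi(x+u)\chi(x+v)\chi(x+u+v)\;G^{(4)}(x,x+u,x+v,x+u+v).$$

At these points,

$$W^{(4)}=C(u)^2+C(v)^2+C(u+v)C(u-v),$$

and the last product is at most $\frac12[C(u+v)^2+C(u-v)^2]$. Each square contributes at most $\|\chi\|_\infty^2\|\chi\|_1^2\int C^2$ to the integral. Hence

$$I\le AL^{2d}\!\int C^2+A\,\delta_4\,C_0^2L^{3d}.$$

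The two estimates of $I$ give (24). For plane waves, let $L\to\infty$. ∎

The error is not only a long distance effect. It already appears in a window of size $L=\xi$ whenever $\mathcal N\ll\mathcal M$.

We will also need to discard momenta far above the cutoff. Let $\hat\varrho(p)$ be a fixed smooth radial function of $p/\Lambda$ with values in $[0,1]$. Take it equal to one for $|p|\le R_0\Lambda$ and zero for $|p|\ge2R_0\Lambda$. Since $C_0\ge\gamma\Lambda^{d-2}$, we can choose $R_0=R_0(d)$ so that momenta above $R_0\Lambda$ contribute at most $C_0/32$ to $C_0$. Then

$$\big\langle|\phi(x)-\varrho*\phi(x)|^2\big\rangle\le\frac{C_0}{32}+\delta_4\,C_0(1+\|\varrho\|_1)^2\le\frac{C_0}{16}, \tag{25}$$

provided $\delta_4$ is below a constant that depends only on $d$.

### B. Bounds on the width

**Theorem 4.** The following bounds hold with constants depending only on $d$. The joint law of the parameters is arbitrary except where stated, and $\kappa\ge1$.

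(a) *One cosine layer.* Every ensemble of networks (1) has $\delta_4\ge\gamma/N$.

(b) *One layer with any activation.* Let $d=4$ and $\phi=\sum_{i=1}^Na_i\sigma_i(b_i\cdot x+c_i)$, with measurable, polynomially bounded $\sigma_i$. Then $\delta_4\ge\gamma N^{-4/3}(\log\Lambda\xi)^{-1/3}$.

(c) *Gaussian output weights at any depth.* Let $\phi=\sum_{i=1}^Na_if_i(x)$, where the $f_i$ are arbitrary random functions. Let the $a_i$ be independent standard Gaussians, independent of the $f_i$. Then $\delta_4\ge2/(3N+4)$.

(d) *A cosine first layer at any depth.* Let $\phi=F(b_1\cdot x+c_1,\dots,b_N\cdot x+c_N)$, where $F$ may be random. Suppose that in each argument $F$ is $2\pi$ periodic and has Lipschitz constant at most $\kappa\sqrt{C_0}$. Then $\delta_4\ge(A\kappa N)^{-N}$.

(e) *Filtered networks.* Let $\phi=\sum_\nu\psi(x-\eta\nu)F(b_1\cdot\nu+c_1,\dots,b_K\cdot\nu+c_K)$, for any fixed Schwartz kernel $\psi$, spacing $\eta\le1/\Lambda$ and smooth $2\pi$ periodic $F$. Let the $c_i$ be independent, uniform and independent of the $b_i$. Assume the sensitivity bound

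$$\frac1K\sum_{i=1}^K\big\langle|\partial_{c_i}\phi(x)|^2\big\rangle\le\kappa\,C_0\qquad\text{for all }x. \tag{26}$$

Then $\delta_4\ge(A\kappa)^{-K/2}$.

*Proof.* We may assume that $\delta_4$ is small enough for Lemma 4 and (25), since otherwise (a), (b), (d) and (e) hold after adjusting constants. Part (c) uses only $\delta_4\le1$.

(a) The field is a sum of $2N$ plane waves, so Lemma 4 applies with $\phi'=\phi$.

(b) The Fourier transform of neuron $i$ is supported on the line $\mathbb Rb_i$. The spectrum of $\phi'=\varrho*\phi$ therefore lies on $N$ segments of length $4R_0\Lambda$. For $\Lambda L\ge1$ these are covered by $AN\Lambda L$ balls of radius $1/L$. By (24) and (25),

$$\delta_4\ge\frac\gamma{N\Lambda L}-\frac{A\log\Lambda\xi}{(\Lambda L)^4}.$$

Choose $(\Lambda L)^3$ to be a large constant multiple of $N\log\Lambda\xi$.

(c) Let $Y=\int\chi^2\phi^2=\sum a_iH_{ij}a_j$, where $H_{ij}=\int\chi^2f_if_j$. Given the $f_i$, the mean of $Y$ is $\operatorname{tr}H$. The mean of $Y^2$ is

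$$(\operatorname{tr}H)^2+2\operatorname{tr}H^2\ge(1+2/N)(\operatorname{tr}H)^2.$$

Thus $\langle Y^2\rangle\ge(1+2/N)\langle Y\rangle^2$. On the other hand,

$$\langle Y\rangle\ge(1-\delta_4)C_0L^d,\qquad\langle Y^2\rangle\le(1+\delta_4+A/\mathcal M)\,C_0^2L^{2d}.$$

Letting $L\to\infty$ gives $1+\delta_4\ge(1+2/N)(1-2\delta_4)$, which is the claim.

(d) The Jackson kernel is a nonnegative trigonometric polynomial of degree at most $J$, with mean one and first absolute moment at most $A/J$. Convolving $F$ with it in every argument changes $F$ by at most $A\kappa N\sqrt{C_0}/J$. This is below $\sqrt{C_0}/2$ when $J$ is a suitable multiple of $\kappa N$. The resulting $\phi'$ has at most $(2J+1)^N$ plane waves, and Lemma 4 applies.

(e) Expanding $F$ in Fourier modes gives $\phi=\sum_{g\in\mathbb Z^K}e^{ig\cdot c}\phi_g$. The frequencies of $\phi_g$ lie in $\eta^{-1}(\sum_ig_ib_i+2\pi\mathbb Z^d)$. Let $\phi_<$ keep the terms with $|g|^2\le uK$, where $u=16\|\varrho\|_1^2\kappa$. Parseval's identity in $c$ and (26) give

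$$\langle|\phi(x)-\phi_<(x)|^2\rangle\le\kappa C_0/u.$$

Together with (25), this shows that $\phi'=\varrho*\phi_<$ satisfies $\langle|\phi-\phi'|^2\rangle\le C_0/4$. Since $\eta\le1/\Lambda$, each $g$ contributes at most $A$ plane waves to $\phi'$. The number of retained $g$ is at most

$$\sum_{g\in\mathbb Z^K}e^{K-|g|^2/u}\le\big[e(1+\sqrt{\pi u})\big]^K\le(A\kappa)^{K/2}.$$

Lemma 4 completes the proof. ∎

### C. Comparison with the constructions

We first check that the filtered network (8) satisfies (26). We have

$$\partial_{c_i}\phi(x)=-\sum_\nu\psi_\nu(x)\,T'(\theta_\nu)\sin(b_i\cdot\nu+c_i).$$

In its mean square, the diagonal terms contribute at most $AC_0$. For two distinct sites, condition on $b_i$ and $c_i$, and apply Lemma 1 to the other $K-1$ neurons. Since $T'$ has no constant Fourier mode, these terms contribute at most $A\Sigma^2e^{-\gamma(K-1)}$ in total. This is at most $AC_0$ when $K\ge A\log\Lambda\xi$.

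In that range (26) holds with $\kappa\le A$. Theorems 1 and 4(e) then give matching bounds.

**Corollary.** Fix $n\ge4$ and a sufficiently large constant $\kappa$. For $K\ge A\log\Lambda\xi$, the best error $\delta_n$ among the filtered networks of Theorem 4(e) is $e^{-\Theta(K)}$.

The network of Theorem 2 belongs to class (d), with $\kappa\le A\ell^{d+2}$. Whenever $\kappa$ is bounded by a power of $\log(1/\epsilon)$, part (d) shows that $\delta_4\le\epsilon$ requires

$$N\gtrsim\frac{\log(1/\epsilon)}{\log\log(1/\epsilon)}.$$

In four dimensions $C_0\sim\Lambda^2$, so a four point error that stays bounded as $\Lambda\to\infty$ corresponds to $\delta_4\sim(\Lambda\xi)^{-4}$. The table gives the size needed for this accuracy, up to constants.

| Architecture ($d=4$) | Size for $\delta_4\le(\Lambda\xi)^{-4}$ |
|---|---|
| One cosine layer | at least $(\Lambda\xi)^4$ |
| Gaussian output weights, any depth | at least $(\Lambda\xi)^4$ |
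| One layer, any polynomially bounded activation | at least $(\Lambda\xi)^3/\log^{1/4}\Lambda\xi$ |
| Two cosine layers, polylogarithmic $\kappa$ | between $\log\Lambda\xi/\log\log\Lambda\xi$ and $\log^7\Lambda\xi$ |
| Filtered network, bounded sensitivity | $K=\Theta(\log\Lambda\xi)$ |

## VII. Summary and outlook

The power of the cutoff that Sen and Vaidya found in the required width is not intrinsic to NNFT. With two hidden cosine layers, polylogarithmically many neurons reproduce each fixed order of renormalized $\phi^4$ perturbation theory, at all kinematics and with the usual action and counterterms. For uniform accuracy of the free correlators in four dimensions, no distribution of parameters lets a single cosine layer improve on $\Lambda^4$. A change of activation can gain at most one power of $\Lambda$, up to logarithms. For filtered networks of bounded sensitivity, the exponential decay of the error is optimal.

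These results have three limitations. First, Theorem 3 concerns perturbative coefficients. The reweighted ensemble exists at finite coupling, but we have not shown that it approximates the nonperturbative theory. Second, the lower bounds concern the uniform error (3), which includes the SKPs. They do not exclude a smaller network tuned to selected amplitudes at generic momenta. Third, we have not tracked how the constants grow with the order, and we do not claim that the exponent $d+3$ is optimal. Both matter for a numerical implementation, for which the filtered network (8) is the simpler starting point.

## Appendix A: The periodic activation

We prove Lemma 2. Gauss–Hermite quadrature gives a probability distribution on $n$ distinct points whose first $2n-1$ moments are standard Gaussian. Let $Q$ be a step function on the circle with this distribution. Its Fejér means $Q_J$ are real trigonometric polynomials. They are uniformly bounded and converge to $Q$ in $L^1$, so each of their moments converges to that of $Q$.

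For $\alpha\in\mathbb R^n$ and $1\le k\le n$, define

$$\Phi_J(\alpha)_k=\int\frac{d\theta}{2\pi}\Big(Q_J+\sum_{j=0}^{n-1}\alpha_jQ_J^{\,j}\Big)^k-\int\frac{d\theta}{2\pi}\,Q^k.$$

Define $\Phi_\infty$ in the same way, with $Q$ in place of $Q_J$. These are polynomial maps of degree at most $n$, and the coefficients of $\Phi_J$ converge to those of $\Phi_\infty$.

We have $\Phi_\infty(0)=0$, and the Jacobian there has entries $k\int Q^{k-1+j}\,d\theta/2\pi$. Apart from the factors $k$, this is the Gram matrix of $1,Q,\dots,Q^{n-1}$. It is invertible because $Q$ takes $n$ distinct values. Apply the implicit function theorem, with the coefficients as parameters. For large $J$ it gives a zero $\alpha$ of $\Phi_J$, and $T=Q_J+\sum_j\alpha_jQ_J^{\,j}$ has the required moments. ∎

At low order $T$ is simple. The function $\cos\theta+\cos3\theta+s\cos5\theta$ has vanishing odd moments. Its kurtosis is $11/4$ at $s=0$ and $73/18$ at $s=1$. An intermediate $s$ gives kurtosis $3$, and normalizing yields a valid $T$ for $n=5$.

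## Appendix B: The propagator as a sum of Gaussians

We prove (11). Write $C(x)=\int e^{-|x|^2/4t}\,d\mu(t)$, where $d\mu=(4\pi t)^{-d/2}e^{-m^2t}dt$ on $t\ge\Lambda^{-2}$. This measure has total mass $C_0$.

Shifting $t$ shows that the mass above $\Lambda^{-2}+\ell\xi^2$ is at most $e^{-\ell}C_0$. The range below this value is covered by $\lceil\log_2(1+\ell\Lambda^2\xi^2)\rceil\le A\ell$ dyadic intervals. We discard everything beyond them.

On each interval use the variable $s=1/t\in[s_0,2s_0]$. Replace $\mu$ there by its Gaussian quadrature with $\ell$ nodes. The nodes lie in the interval, the weights are positive, and polynomials of degree below $2\ell$ are integrated exactly. In particular, the mass is preserved.

For every $x$, the function $e^{-s|x|^2/4}$ is bounded by one on the disk $|s-\frac32s_0|\le\frac32s_0$. By Cauchy's estimate, its Taylor polynomial of degree $\ell-1$ about the center is accurate to $\frac32\,3^{-\ell}$ on the interval. The quadrature error is therefore at most $3^{1-\ell}$ times the mass of the interval. Summing over the intervals proves (11), with at most $A\ell^2$ nodes. ∎

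## References

[1] J. Halverson, *Building quantum field theories out of neurons*, arXiv:2112.04527.

[2] M. Demirtas, J. Halverson, A. Maiti, M. D. Schwartz and K. Stoner, *Neural network field theories: non-Gaussianity, actions, and locality*, Mach. Learn. Sci. Tech. **5**, 015002 (2024).

[3] S. Sen and V. Vaidya, *Viability of perturbative expansion for quantum field theories on neurons*, arXiv:2508.03810.

[4] Z. Zhang, *Optimal architecture and fundamental bounds in neural network field theory*, arXiv:2604.27050.

[5] C. Ferko and A. Mutchler, *Neural network field theory at finite width*, arXiv:2608.21588.

[6] T. R. Harvey, *What neural network field theory can and cannot realise on a computer*, arXiv:2608.21523.

[7] V. Jejjala and B. Robinson, *Lattice $\phi^4$ theory from neural networks*, arXiv:2612.07855.

[8] S. Frank, *Constructive neural network field theory: $\phi^4_2$ in finite volume*, arXiv:2610.00453.

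[9] K. Hashimoto et al., *Learning of neural network field theory*, arXiv:2612.39401.

[10] C. Ferko, J. Halverson and A. Mutchler, *Universality of neural network field theory*, arXiv:2601.14453.

[11] D. Yarotsky, *Elementary superexpressive activations*, ICML (2021).

[12] J. Naor and M. Naor, *Small-bias probability spaces: efficient constructions and applications*, SIAM J. Comput. **22**, 838 (1993).

[13] K. Perlin, *An image synthesizer*, SIGGRAPH (1985).

[14] F. W. Elliott and A. J. Majda, *A wavelet Monte Carlo method for turbulent diffusion with many spatial scales*, J. Comput. Phys. **113**, 82 (1994).

[15] G. Beylkin and L. Monzón, *On approximation of functions by exponential sums*, Appl. Comput. Harmon. Anal. **19**, 17 (2005).

[16] W. T. Gowers, *A new proof of Szemerédi's theorem*, Geom. Funct. Anal. **11**, 465 (2001).

[17] R. Eldan and O. Shamir, *The power of depth for feedforward neural networks*, COLT (2016).
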